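# Gumbel and non-Gumbel fluctuations of the spectral gap in scale-free networks of minimum degree at least three

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble average of an extreme eigenvalue is informative only to the extent that the eigenvalue fluctuates little. We determine these fluctuations for uniformly random connected networks with independent degrees, minimum degree at least 3, and a power-law tail of exponent $\gamma>2$. For the smallest nonzero Laplacian eigenvalue, and for both nontrivial extreme eigenvalues of the normalized Laplacian, the standard deviation has exact order $1/[\ln N(\ln\ln N)^3]$. Along any sequence of sizes $N\to\infty$, every limit of the rescaled spectral edge is a Poisson process whose intensity is a mixture of exponentials. This gives the Gumbel law outside a set of sizes of logarithmic density zero. That set cannot be removed in general: for every $\gamma>2$ we construct a degree distribution for which the Laplacian gap has a non-Gumbel limit along a sequence of sizes.

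---

Many dynamical processes feel the structure of a network through one or two eigenvalues. The smallest nonzero eigenvalue of the Laplacian sets the rate of consensus. The extreme eigenvalues of the normalized Laplacian set the relaxation of diffusion and the stability range of synchronized oscillators [1]. Networks are usually modeled by ensembles, so one needs to know how these eigenvalues vary from one realization to another.

Kim and Motter [2] posed this question for random scale-free networks. They found numerically that the distributions narrow as the network grows, and Ref. [3] showed that their bell shape can be lost when there are nodes of degree below 3. Samukhin, Dorogovtsev, and Mendes [4] argued that rare regions of minimum degree fix the spectral edge, which is approached at the rate $(\ln\ln N)^{-2}$. Related Lifshitz tails on trees are studied in Ref. [5]. For bounded degrees, Dogon and Maor [6] prove the corresponding one-sided bound on the limit and discuss the rate heuristically. For regular graphs, the limit is Friedman's theorem [7,8] and the fluctuations are Tracy–Widom on the scale $N^{-2/3}$ [9]. These works do not give the width or the shape of the distribution in a scale-free ensemble.

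Here we determine both, for minimum degree at least 3 and all $\gamma>2$, without excluding any sequence of sizes. We also show, for a particular family of degree distributions, that two kinds of rare region can coexist and destroy the Gumbel law. The picture of an optimal rare region controlled by a Faber–Krahn inequality comes from the theory of random obstacles [10]. Our trace estimate adapts Bordenave's method [8], with a criterion like that of Ref. [11]. Switchings and the IMS and Agmon localization estimates are standard tools.

We consider networks without self-links or multiple links. The degrees $k_v$ of the $N$ nodes are drawn independently from a law $P$ and conditioned to be graphic. The network $G$ is uniform among connected networks with these degrees. Throughout we assume:

**(H)** The smallest possible degree is $k_0\ge3$, and $P(k_0)<1$. Either $P(k)\asymp k^{-\gamma}$ for all large $k$, with $\gamma>2$, or $P$ has finite support. (If all possible degrees are odd, $N$ is even.)

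Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of the Laplacian $\mathrm L=\mathrm D-\mathrm A$, and $0=\mu_1<\mu_2\le\cdots\le\mu_N$ those of $\mathrm D^{-1}\mathrm L$. We write $\xi_1\le\xi_2\le\cdots$ for any one of the three sequences
$$\xi_i=\lambda_{i+1},\qquad \xi_i=k_0\mu_{i+1},\qquad \xi_i=k_0(2-\mu_{N+1-i}).$$
Put $q=k_0-1$, $\lambda_*=k_0-2\sqrt q$, and
$$R=\lfloor\log_q\ln N\rfloor,\quad \ell=q^R\asymp\ln N,\quad \delta=\frac1{\ell R^3},\quad \Delta(h)=2\sqrt q\Big(1-\cos\frac\pi h\Big).$$
Positive constants $c,C$ may depend on $P$ and change from line to line.

**Theorem 1.** *Assume (H). For each of the three sequences there are numbers $E_N=\lambda_*+\Delta(R+O(1))$ and probability measures $\nu_N$ on a fixed interval $[c,C]$ with the following properties.*

*(a) $\langle\xi_1\rangle=E_N+O(\delta)$ and $\operatorname{Var}\xi_1\asymp\delta^2$.*

*(b) Along any sequence $N\to\infty$ with $\nu_N\to\nu$, the points $(\xi_i-E_N)/\delta$ converge to a Poisson process with $\int e^{\beta x}\nu(d\beta)$ points below $x$ on average. In particular, along all sizes,*
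$$\mathbb P(\xi_1>E_N+x\delta)=\exp\Big(-\int e^{\beta x}\nu_N(d\beta)\Big)+o(1).$$

*(c) With probability tending to one, $|\mu_2+\mu_N-2|\le Ce^{-R^2/3}$, and the eigenvector of $\xi_1$ has all but $o(1)$ of its squared norm on $O(\ln N)$ nodes of degree $k_0$ in one ball of radius $O(R^{12})$. (The norm is degree-weighted for $\mathrm D^{-1}\mathrm L$.)*

**Theorem 2.** *(a) Assume (H). Outside a set of sizes of logarithmic density zero, the standardized $\xi_1$ converges to the standardized Gumbel law for minima.*

*(b) For every $\gamma>2$ there is a law $P$ satisfying (H), with exponent $\gamma$, for which the standardized $\lambda_2$ converges to a non-Gumbel law along a sequence of sizes.*

We first show that the extreme eigenvalues belong to isolated tree-like regions. We then find the distribution of their energies by resampling their boundaries.

All three cases concern the form $\mathcal E(f)=\sum_{uv}(f_u-\sigma f_v)^2$, summed over links, relative to the *mass* $\|f\|^2=\sum m_vf_v^2$. Here $(m_v,\sigma)$ is $(1,1)$, $(k_v/k_0,1)$, or $(k_v/k_0,-1)$. Put
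$$\|f\|_k^2=\sum k_vf_v^2,\qquad H_E=\mathcal E-E\|\cdot\|^2,\qquad H_*=H_{\lambda_*}.$$
Let $\lambda(D)$ be the lowest eigenvalue for functions supported in $D$. On trees the sign $\sigma$ is immaterial, and we take $\sigma=1$. We use $t=q^{-1/2}$, $\rho=2\sqrt q/k_0>t$, and
$$K=\lceil e^{R^2}\rceil,\quad d=R^{12},\quad \eta=R^{-18},\quad \tau=e^{-R^2/3},\quad s=\lceil\ell^\kappa\rceil,$$
where $\kappa\in(0,1/4)$ is fixed later. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\ell^{-A})$ for every $A$.

Let $G'$ be obtained by splitting each node of degree at least $2K$, by a fixed rule, into nodes with degrees in $[K,2K)$. Its balls $B_i(v)$ of radius $i\le300d$ have $e^{O(R^{14})}=N^{o(1)}$ nodes.

The degrees are graphic with probability bounded below [12], and $P$ has a finite moment of some order above one. By the Hölder and von Bahr–Esseen inequalities, we may discard probability $N^{-c}$ and fix a degree sequence with two properties:

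- Any $2\max k_v+2$ nodes have total degree at most $N^{1-c}$.
- The number of nodes of each degree in $G'$ is within a factor $1+O(N^{-c})$ of its unconditioned mean.

We drop the connectivity constraint, since Lemma 4 shows that it holds w.o.p.

Regard $G$ as a matching of half-links. Given at most $\sqrt N$ of its pairs, any two other half-links satisfy
$$\mathbb P(x\text{ is paired with }y\mid\text{the given pairs})\le\frac{1+N^{-c}}{\sum k_v}.\tag1$$
Indeed, replacing pairs $xy,x'y'$ by $xx',yy'$ is injective, and is allowed for all but $N^{1-c}$ choices of $x'$.

Let $\mathbb T$, with root $o$, be the unimodular Galton–Watson tree with the mean degree frequencies of $G'$. It satisfies the mass transport principle [13]. Let $N'\sim N$ be the mean size of $G'$. Applying (1) to a set of half-links and to its complement shows that each exploration step agrees with $\mathbb T$ up to a factor $1+O(N^{-c})$. Hence, for fixed $j$, the expected number of $j$-tuples of nodes whose balls of a given radius at most $100d$ are disjoint trees of prescribed shapes is
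$$(1+O(N^{-c}))\prod_{i\le j}N'\,\mathbb P(\mathbb T\text{ has shape }i).\tag2$$

Call a node *plain* if its degree is $k_0$, and *deep* if all nodes within a fixed distance $r$ are plain. The components of the set $W$ of deep nodes are *cores*. A core is *large* if it has at least $s$ nodes.

**Lemma 1.** *One can choose $r$, independently of $\kappa$, so that the following hold.*

*(a) A given ball of radius $100d$ meets a large core with probability at most $e^{-s/2}$. For $s\le j\le\ell^{3/2}$, it contains $j$ nodes of large cores with probability at most $e^{-j/2}$. This holds in $\mathbb T$, and in $G'$ outside one event of probability $N^{-c}$.*

*(b) Fix $a>0$. With probability $1-N^{-c}$, every core of $G'$ and every ball of radius $100d$ has at most one cycle, and no such ball with a cycle contains $a\ell$ nodes of large cores.*

*Proof.* By (1), the expected number of connected sets of $j\le\ell^2$ plain nodes spanning $j+i$ links is at most $C^j(C\ell^4)^{i+1}N^{-i}$. Summing over $i>j/10$, we may assume that all such sets span at most $1.1j$ links. Since degrees are at least 3, a set $S$ of $j\le2\ell^{3/2}$ deep nodes then has at least $(4/3)^rj$ plain nodes within distance $r$.

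Suppose that at most $j$ nodes have been explored, including a chosen node in each component of $S$. There are at most $C^j$ ways to specify a spanning forest of $S$. Following it and exploring to distance $r$ must uncover $((4/3)^r-2)j$ further nodes, each plain with conditional probability at most $1-c$. For large $r$, such an $S$ therefore exists with probability at most $e^{-j}$.

For (a), take $S$ with $j\le|S|\le j+s$ whose components meet the ball and have at least $s$ nodes. Specifying a path to each component costs a total factor $e^{o(j)}$.

For (b), cores with two cycles have expected number at most $C\sum_jj^4e^{-j}/N$, and cores of size $\ell^{3/2}$ are negligible. A given ball has one cycle with probability at most $N^{-1+o(1)}$, and two with probability at most $N^{-2+o(1)}$. The bound in (a) still holds after a cycle and a path to it have been exposed. ∎

A ball is *lean* if it has at most $6q\ell$ nodes of large cores. The bound in Lemma 1(a) for this to fail is $N^{-3}$.

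For a finite set $D$, let $W(D)$ consist of the deep nodes whose $r$-ball lies in $D$. Its components are the *cores of $D$*. The following Faber–Krahn inequality says that low energy requires a big core.

**Lemma 2.** *If each component of $D$ has at most one cycle and $f$ is supported in $D$, then*
$$H_*(f)\ge c\|f1_{D\setminus W(D)}\|_k^2+\sum_{\text{cores }T\text{ of }D}\Delta(\log_q|T|+C)\,\|f1_T\|^2.$$

*Proof.* Orient each tree component away from a root outside $W(D)$. Orient any other component around its cycle and away from it. Links leaving $D$ point outward. Since
$$k_v-\lambda_*m_v\ge\rho k_v=1/t+(k_v-1)t+(\rho-t)(k_v-k_0),$$
we have
$$H_*(f)\ge\frac1t\sum_{u\to v}(f_v-\sigma tf_u)^2+(\rho-t)\sum_v(k_v-k_0)f_v^2.\tag3$$

Let $T$ now run over the components of $W(D)$ with cycle nodes deleted. Let $\partial T$ be the nodes of $T$ with a neighbor outside $T$. The squares on a cycle dominate $c\sum f_v^2$ over the cycle, because $t<1$. Every node outside $W(D)$ is joined, by at most $r$ links outside $W(D)$, to a node that is not plain or not in $D$. So the terms of (3) other than the squares inside the sets $T$ dominate $c\sum k_vf_v^2$ over all nodes outside $\bigcup(T\setminus\partial T)$.

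For an angle $\phi$, put $Y(h)=\sin(h\phi)/\sin((h+1)\phi)$. Then
$$\frac1{Y(h)}=2\cos\phi-Y(h-1),\qquad \frac{Y''(h)}{Y'(h)}=-2\phi\cot((h+1)\phi).\tag4$$
Take $\pi/\phi=\log_q|T|+2h_0+1$, with $h_0$ a large constant. Let $n_v$ count $v$ and its descendants in $T$, and put $y_v=Y(\log_qn_v+h_0)$. In this range $Y=1+O(1/h_0)$ and $|Y''/Y'|\le2/h_0$, so $y_v$ is increasing and concave in $n_v$. On each link of $T$ use
$$\tfrac1t(f_v-\sigma tf_u)^2\ge\tfrac1t(1-1/y_v)f_v^2+t(1-y_v)f_u^2.$$
At $v\notin\partial T$, the resulting coefficient is $\sqrt q\,(2-1/y_v-\bar y)$, where $\bar y$ is the average over the $q$ children. By Jensen's inequality and (4), this is at least $\Delta(\pi/\phi)$. On $\partial T$ the coefficient is at least $-C/h_0$, which the terms found above more than compensate. ∎

Let $B=B_d(o)\subset\mathbb T$, and define
$$p(E)=\mathbb P(\lambda(B)\le E),\qquad E^+=\inf\{E:p(E)\ge N^{-2/3}\}.$$
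A plain $q$-ary tree with $j$ levels has lowest eigenvalue $\lambda_*+\Delta(j+1)$ and occurs at $o$ with probability at least $e^{-Cq^j}$. With Lemmas 1 and 2 this gives
$$E^+=\lambda_*+\Delta(R+O(1)).\tag5$$

We next exclude extended eigenvectors at these energies. This requires a random matrix estimate.

**Lemma 3.** *Let $M$ be the matrix of a uniform perfect matching of $n$ points, and $\underline M_{xy}=M_{xy}-1/n$. Let $\mathsf S$ be a fixed real symmetric matrix with zero diagonal, block diagonal with blocks of size at most $b=(\ln n)^2$. Suppose that $|\mathsf S_{xy}|\le1$ and $\sum\mathsf S_{xy}^2\le n$. With probability at least $1-n^{-1/2}$, the spectral radius of $\underline M\mathsf S$ is at most $1+o(1)$.*

*Proof.* Put $l=\lceil(\ln n)^{2/3}\rceil$ and $j=\lfloor(\ln n)^{1/2}\rfloor$. Expand $(\underline M\mathsf S)^{l-1}\underline M$ over paths. A path is a nonbacktracking walk on the multigraph whose vertices are the blocks visited and whose edges are the distinct pairs used.

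At most $n^v(lb)^{2l}$ paths visit $v$ blocks, and a path with $a$ edges has expected absolute weight at most $2^l(3/n)^a$. So paths with two or more cycles have total expected absolute weight at most $n^{-1+o(1)}$. Let $U$ be the sum over the other paths.

We use Proposition 11 of Ref. [8]. It states that a product of $i\le\sqrt n$ entries of $\underline M$, involving $a$ distinct pairs, has expectation at most
$$C\,2^{a_2}n^{-a}(3i/\sqrt n)^{a_1}$$
in absolute value. Among the pairs used exactly once, $a_1$ counts those made of two distinct points that occur in no other pair, and $a_2$ counts the rest.

A term of $\operatorname{tr}(UU^{\mathsf T})^j$ consists of $2j$ paths with connected union. Let $\chi$ be the cycle rank of the union. Mark the path endpoints and the vertices of degree at least 3. There are at most $2\chi+4j$ marked vertices, joined by $a_0\le3\chi+4j$ chains. Since a path has at most one cycle, its endpoints and its set of chains determine it up to two choices. The number of patterns is therefore at most
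$$(Cjl)^{C(\chi+j)}2^{2j(a_0+1)}\le n^{C+o(1)\chi}.$$

Now sum over the labels of a pattern. An unmarked vertex on a chain used at least twice contributes at most $\sum\mathsf S_{xy}^2\le n$. On a chain used once it contributes at most $bn$, but each edge between unmarked vertices then gains $6jl/\sqrt n<1/b$. A pattern thus contributes at most $Cn^{1-\chi}(2b)^{3a_0}$.

Hence $\mathbb E\|U\|^{2j}\le n^C$, and $\|U\|\le n^{C/j}=e^{o(l)}$ with probability $1-1/n$. Since $\|\mathsf S\|\le b$, the lemma follows. ∎

Let $\tilde{\mathcal E}(f)=\mathcal E(f)+k_0\langle f,1\rangle^2/\|1\|^2$ if $\sigma=1$, and $\tilde{\mathcal E}=\mathcal E$ otherwise. This only moves the trivial eigenvalue. Define $\tilde H_*$ accordingly.

**Lemma 4.** *W.o.p., every $f$ on $G'$ satisfies $\tilde H_*(f)\ge c\|f1_{W^c}\|_k^2$.*

*Proof.* Fix $\hat k$ with $(\rho-t)(\hat k-k_0)\ge2/t$. Split the nodes of $G'$ of degree at least $2\hat k$ into nodes with degrees in $[\hat k,2\hat k)$, obtaining $\hat G$. For a small $\epsilon>0$, choose a constant $K_1\ge2\hat k$ such that nodes of $G$ of degree above $K_1$ carry at most a fraction $\epsilon$ of the half-links. Call their links *forced* and all others *optional*. Let $\mathcal F$ contain the forced links, and each optional link independently with probability $\epsilon$.

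By (1), $\mathcal F$ contains on average at most $N(C\epsilon^{1/(2\hat k)})^a$ subtrees of $\hat G$ with $a$ links. So, with probability $1-N^{-c}$, its components $T$ have $O(\ln N)$ nodes and at most one cycle, and
$$\sum_{|T|\ge2}|T|^2\le C\epsilon^{1/(2\hat k)}N.\tag6$$
For (6), apply the same count to $\lceil\ln N\rceil$-tuples of distinct components and use Markov's inequality. Assume these properties, and also the event $\mathcal O$ that the optional links of $\mathcal F$ contain no cycle.

Let $V_v=c_0$ if a path of at most $r$ links in $\mathcal F$ joins $v$ to a nonplain node, and $V_v=0$ otherwise. Consider on $\hat G$ the form
$$Q(f)=\sum_v(\rho k_v-V_v)f_v^2-2\sigma\sum_{uv}f_uf_v.$$
Let $M$ match the $n$ half-links outside $\mathcal F$, and let $\iota$ copy $f$ onto them. Write $Q=Q_0-\iota^{\mathsf T}(\sigma M-t)\iota$, so that $Q_0$ depends only on $\mathcal F$.

For small $c_0$, independent of $\epsilon$, we have $Q_0(f)\ge(1/t-t)f_u^2$ for every $u$. To see this, orient the component of $u$ away from $u$ and complete squares as in (3). This produces the stated term, and the other terms absorb $V$. If the component has a cycle, the cycle contains a node of degree at least $\hat k$. Give that node a second incoming link; the choice of $\hat k$ pays for it.

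Thus $(1-t^2)\iota Q_0^{-1}\iota^{\mathsf T}$ is positive semidefinite with diagonal at most $t$. Its off-diagonal part $\mathsf S$ satisfies $|\mathsf S_{xy}|\le t$. At an isolated node of $\mathcal F$ of degree $k$, a row of $\mathsf S$ has squared norm 1 if $k=k_0$. Otherwise its squared norm is
$$(k-1)t^2k_0^2/k^2+O(c_0)\le1-c.$$
Nonplain nodes have positive density, so (6) gives $\sum\mathsf S_{xy}^2\le(1-c)n$ for small $\epsilon$.

Given the forced links, the others form a uniform simple graph of bounded degree, whose law is at most $C$ times that of a uniform matching [14]. By Lemma 3 we may therefore assume, at a cost $N^{-c}$, that $\underline M\mathsf S$ has spectral radius below 1. Then the compression of $\sigma M-z\mathsf S$ to the vectors of sum zero is nonsingular for $0\le z\le1$. Its inertia is thus that of the compression of $\sigma M$.

Take both Schur complements of
$$\begin{pmatrix}Q_0&\iota^{\mathsf T}\\ \iota&(\sigma M-t)^{-1}\end{pmatrix},\qquad (\sigma M-t)^{-1}=\frac{\sigma M+t}{1-t^2}.$$
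With $n_-$ counting negative eigenvalues, they give $n_-(Q)\le n_-(\sigma M-\mathsf S)-n/2$. The right side is at most 0 for $\sigma=-1$ and at most 1 for $\sigma=1$.

Return to $G'$, adding up $V$ over the pieces of each node. The form $H_*-\sum V_vf_v^2$ obeys the same bounds. For $\sigma=1$ the constants are a negative direction, so $f\perp1$ implies
$$H_*(f)\ge\sum Vf^2-\frac{(\sum Vf)^2}{\lambda_*\|1\|^2+\sum V}\ge c\sum Vf^2.$$

It remains to average over $\mathcal F$, given $G$ and $\mathcal O$. Harris's inequality gives $\mathbb P(\mathcal O\mid G)\ge e^{-2Z}$, where $Z$ is the sum of $\epsilon^{\text{length}}$ over the cycles of $\hat G$. Cycles through a given node contribute at most 1, and cycles longer than $\ell^2$ contribute $o(1)$. So (1) bounds all moments of $Z$, and $Z\le\sqrt\ell$ w.o.p. The events of probability $N^{-c}$ discarded above therefore have, w.o.p., conditional probability $o(1)$.

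If $v\notin W$, take a shortest path from $v$ to a nonplain node. Putting its links in $\mathcal F$ and removing the other optional links at its nodes preserves $\mathcal O$, and changes boundedly many choices. So $V_v=c_0$ with conditional probability at least $c$. Averaging proves the lemma. ∎

Since $\tilde H_*\ge0$, we obtain
$$H_*(f1_W)\le2\tilde H_*(f)+2\tilde H_*(f1_{W^c})\le C\tilde H_*(f).$$
By Lemma 2, $\tilde H_*(f)$ is then at least $c(\kappa R)^{-2}$ times the mass of $f$ outside large cores. Using (5), we now fix $\kappa$ so small that, w.o.p.,
$$\tilde H_*(f)\ge(E^+-\lambda_*)\,\|f1_{\text{outside large cores}}\|^2.\tag7$$

We turn to the positive normalized ground state $\psi$ of $B\subset\mathbb T$, and put $w_v=\psi_v^2/\delta$. Let $z^-$ be the parent of $z$. The *branch* at $z$ consists of $z$ and its descendants in $B$. Below the lowest eigenvalue of the branch, let $g_z(E)$ be the diagonal entry at $z$ of the inverse of $H_E$ on it, with $g_z=0$ if $z\notin B$. Gaussian elimination gives
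$$1/g_v=k_v-Em_v-\sum_{z^-=v}g_z.\tag8$$
At $E=\lambda(B)$ we have $\psi_z=g_z\psi_{z^-}$, and the branch carries mass $\psi_{z^-}^2\,\partial_Eg_z$. Also $\psi_u\le k_v\psi_v$ for neighbors $u,v\in B$.

A branch is *tame* if its lowest eigenvalue exceeds $E^+$ and $g(E^+)\le t$. **A branch whose cores have $O(\ell^{1/3})$ nodes is tame.** To see this, write $E^+=\lambda_*+\Delta(\pi/\phi)$, and attach copies of the branch below a plain $q$-ary tree with $\lceil\pi/(2\phi)\rceil$ levels. The new cores have $O(\ell^{5/6})$ nodes, so $H_{E^+}$ is positive by Lemma 2. If $g>t$, then $\sqrt q\,g=Y(h)$ with $h>\pi/(2\phi)-1/2$. By (4) and (8) each level adds 1 to $h$, so some $g$ becomes infinite or negative, a contradiction.

A node $z$ is a *site* if its $\lceil\sqrt R\rceil$ nearest ancestors, its *stem*, differ from $o$ and have degrees at most $k_0+1$, and all other branches hanging from the stem are tame. This does not depend on the branch at $z$.

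**Lemma 5.** *Let $B$ be lean with $E=\lambda(B)\le E^+$, and let $\mathcal C$ be the union of the large cores of $B$.*

*(a) $\sum_{v\notin W(B)}k_vw_v\le C\ell$, and $\psi$ has mass $O(1/R)$ outside $\mathcal C$.*

*(b) For fixed $a>0$, only $O(\ell)$ nodes have $w_v\ge a$.*

*(c) For fixed $J\ge1$ there is $J'$ such that at least $c\ell(1+\ln J)/J$ plain sites have a tame branch and $J\le w_{z^-}\le J'$. Here $c$ is independent of $J$.*

*(d) At least $c\ell$ sites have a tame branch, $c\le w_{z^-}\le C$, and $g_z(E^+)\le t-c$.*

*Proof.* For (a), apply Lemma 2 to $\psi$ and subtract $\Delta(R+C)\|\psi\|^2$ from both sides. By (5), the left side becomes $O(R^{-3})$.

Call a node *high* if its branch contains at least $\ell^{1/3}$ nodes of $\mathcal C$. There are $O(d\ell^{2/3})$ high nodes, and all other branches are tame. Cores outside $\mathcal C$ that contain a high node have $o(\ell)$ nodes in total. In the remaining cores outside $\mathcal C$, $w$ drops by a factor at least $q$ at each step down. Such a core, hanging from $u$, has at most $2w_u/a$ nodes with $w\ge a$. Now (a) gives (b).

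Next put $\vartheta=\sqrt{J\delta}$, $S=\{v\in\mathcal C:\psi_v>\vartheta\}$, $\zeta=J|S|/\ell$, and $f=(\psi-\vartheta)1_S$. Then $\|f\|\ge1/2$. The eigenvalue equation and (a) give
$$H_E(f)\le E\vartheta\sum_S\psi_v+\sum_{v\in S,\ u\sim v,\ u\notin\mathcal C}\psi_u\psi_v\le E\vartheta\sum_S\psi_v+CR^{-3},$$
$$E\sum_S\psi_v=\sum_{v\in S,\ u\sim v,\ u\notin S}(\psi_v-\psi_u)\le C\vartheta|S|+C\sqrt{|S|R^{-3}}.$$
So $\lambda(S)\le E+C(1+\zeta)R^{-3}$. Lemma 2 then gives $|S|\ge\ell e^{-C(1+\zeta)}$, and hence $\zeta\ge c(1+\ln J)$.

At most $|\mathcal C|q^{-i}$ nodes have all their $i$th-generation descendants in $\mathcal C$. Every other $v\in\mathcal C$ has a descendant $z$, within $i+r$ steps through plain nodes, that is not plain or not in $B$. Then $z^-\notin W(B)$, and $w_{z^-}/w_v$ is bounded above and below for fixed $i$.

By (a), the number of $v\in\mathcal C$ with $w_v>J'$ is therefore an arbitrarily small multiple of $\ell$ for large $J'$. Children of the remaining nodes of $S$ give (c). For $J=1$, the nodes $z$ just found give (d), by (8). In both cases we discard the $o(\ell)$ candidates within $\sqrt R+O(1)$ steps below a high node or below the top of a large core. The rest are sites with tame branches. ∎

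Put $\bar E=E^+-\eta$. A node is *regular* if its ball of radius $100d$ is a lean tree containing no two disjoint connected sets with $\lambda<\bar E$.

**Lemma 6.** *In $\mathbb T$,*
$$\mathbb P(\lambda(B_{300d})<\bar E)\le N^{-2/3+o(1)},\qquad \mathbb P(o\text{ is irregular})\le N^{-4/3+o(1)},$$
*and $p(\bar E-3\eta)\ge N^{-2/3-o(1)}$.*

*Proof.* If $\sum_i\chi_i^2=1$, the IMS identity reads
$$\sum_i\mathcal E(\chi_if)=\mathcal E(f)+\sigma\sum_{uv}f_uf_v\sum_i(\chi_i(u)-\chi_i(v))^2.\tag9$$
Use smooth functions of the depth, each supported on $d$ levels. The error is $O(d^{-2})\|f\|_k^2$, and $\|f\|_k^2\le C\mathcal E(f)$ by Lemma 2. By mass transport,
$$\mathbb P(\lambda(B_{300d})\le E)\le N^{o(1)}p(E+\eta/2).\tag{10}$$
This gives the first bound. Two disjoint subtrees are separated by a link, and the two sides of a link are independent. This gives the second.

If $B$ is lean and $E=\lambda(B)\le E^+$, choose $j=\lceil C\eta/\delta\rceil=O(\ell R^{-15})$ sites from Lemma 5(d), all at one depth. Replace their branches by plain trees with $i$ levels. These have $g\ge ti/(i+1)$, so each $g$ increases by at least $c$ if $i$ is a large constant.

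Extend $\psi$ into the new branches by solving $H_Ef=0$ there. Then $H_E(f)\le-cj\delta$ and $\|f\|^2\le2$, so the energy falls by at least $5\eta$. There are at most $(2K)^{(d+1)j}=N^{o(1)}$ sets of positions. For each, the plain trees occur with probability at least $c^j=N^{-o(1)}$, independently of the rest. Now apply (10). ∎

By considering nodal domains, every subset of a regular ball has second eigenvalue at least $\bar E$. Its connected subsets with $\lambda<\bar E$ intersect pairwise, so they share a node, which we call a *pin*.

Eigenfunctions decay away from pins. Let $\psi$ be a normalized eigenfunction with energy $E\le\bar E-\eta$. Suppose that $\mathcal E\ge c\|\cdot\|_k^2$, and that $\mathcal E\ge(\bar E-\eta/2)\|\cdot\|^2$ on functions vanishing on a set $Z$. Put $\chi=e^{a\min(\operatorname{dist}(\cdot,Z),\,d/4)}-1$, where $a$ is a small multiple of $\sqrt\eta$. Then
$$c\eta\|\chi\psi\|_k^2\le H_E(\chi\psi)=\sigma\sum_{uv}(\chi_u-\chi_v)^2\psi_u\psi_v\le Ca^2(\|\chi\psi\|_k^2+1),$$
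and therefore
$$\|\psi1_{\operatorname{dist}(\cdot,Z)>d/4}\|_k\le e^{-cR^3}.\tag{11}$$

Lemmas 1, 2, and 6 and Eq. (2) give an event $\mathcal G$ of probability $1-N^{-c}$ with two properties. All balls of radius $100d$ in $G'$ are lean. The nodes with $\lambda(B_{100d}(v))<\bar E$ are regular and number at most $\sqrt N$.

On $\mathcal G$, two nodes with $\lambda(B_{2d}(v))<\bar E$ are within distance $4d$ or more than $98d$ apart. For each resulting class choose a pin, and call its ball of radius $10d$ a *well*. Let $E_{(1)}\le E_{(2)}\le\cdots$ be the lowest eigenvalues of the wells.

**Lemma 7.** *For fixed $i$, w.o.p., $\min(\xi_i,\bar E-2\eta)=\min(E_{(i)},\bar E-2\eta)+O(\tau)$.*

*Proof.* Let $Z$ be the set of chosen pins. Every set $B_{2d}(v)\setminus Z$ has $\lambda\ge\bar E$. With $a=R^2/d$, put $\zeta_0=e^{-ad}$, and for each $v$ in a large core put
$$\zeta_v=(e^{-a\operatorname{dist}(\cdot,v)}-e^{-2ad})_+.$$
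Normalize these to functions $\chi_0,\chi_v$ whose squares sum to 1. Only $O(\ell)$ of them are nonzero at any node, so the error in (9) is $O(a^2)\|f\|_k^2$, and $a^2=o(\eta)$.

On large cores $\chi_0\le2e^{-R^2}$. By Lemma 1, w.o.p. $\chi_0=1$ outside a set of total degree $Ne^{-s/4}$, so it changes the rank-one term of $\tilde{\mathcal E}$ negligibly. Apply (7) to $\chi_0f$, and use $\tilde{\mathcal E}\ge c\|\cdot\|_k^2$ from Lemma 4. This gives $\tilde{\mathcal E}(f)\ge(\bar E-\eta/2)\|f\|^2$ whenever $f$ vanishes on $Z$.

The proof of (11) now applies to the nontrivial eigenvectors of $G'$. The rank-one term is again negligible, because $\chi$ is constant outside $N^{1/2+o(1)}$ nodes. Splitting nodes can only lower eigenvalues, so the min–max principle gives the lower bound on $\xi_i$.

For the upper bound, root a well with energy $E\le\bar E-\eta$ at its pin. Every branch has $g_z\le C/(\eta k_z)$. All but $O(\ell)$ branches at the pin are tame, so the eigenvalue equation there forces the pin to have degree below $K$.

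Cut off all branches rooted at nodes of degree at least $K$. This costs $O(1/(\eta^2K))$ in energy and mass, and leaves a function on unsplit nodes of $G$. Functions from different wells have disjoint, nonadjacent supports and negligible overlap with the constants. Min–max finishes the proof. ∎

To count each well once, we use a smoothed center of mass. For a ground state on a tree, give each node $u$ the weight
$$1-\sum\varphi(\text{mass of a component of the tree minus }u),\qquad \varphi(a)=\min(1,(5a-2)_+).$$
Since $\varphi(a)+\varphi(1-a)=1$, the weights are nonnegative and sum to 1.

Let $\theta(u)$ be the weight of $u$ for the ground state of $B_d(u)$, and put $X(u)=\lambda(B_d(u))/\delta$. Call $u$ *central* if each of its components has mass at most $0.62$. Other nodes have $\theta(u)=0$. Define
$$F(x)=N'\,\mathbb E[\theta(o);\,X(o)\le x].$$
The function $F/N$ depends on $N$ only through $R$.

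Consider a regular well with energy at most $\bar E-2\eta$. By (11), its central nodes with $\delta X\le\bar E-\eta$ lie within $d/4$ of the pin. By (11) and the spectral gap, all balls $B_d(u)$ with $u$ that close have the energy and ground state of the well, up to $O(\tau)$. These central nodes lie on a path, since three disjoint sets cannot each have mass $0.37$. So there are at most $d$ of them, and their weights sum to $1+O(d\tau)$. Mass transport gives, for $x\delta\le\bar E-2\eta$,
$$\begin{aligned}N\mathbb P(o\text{ central},\,X\le x)&\le Cd\,F(x+\ell^{-2})+N^{-1/4},\\ N\mathbb P(X\le x)&\le N^{o(1)}F(x+\ell^{-2})+N^{-1/4}.\end{aligned}\tag{12}$$

Set $x_N=\inf\{x:F(x)\ge1\}$ and $E_N=\delta x_N$. Lemma 6 and (12) give $E_N\le\bar E-3\eta+o(\eta)$. With Lemmas 1 and 2, this shows that $E_N=\lambda_*+\Delta(R+O(1))$. From now on $x\le x_N+\sqrt\ell$.

The shape of $F$ follows from the response of the energy to a change at a site. The *crown* of a site is the branch at the top of its stem.

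**Lemma 8.** *Let $o$ be regular with $E=\lambda(B)\le\bar E-2\eta$. Take one site, or two sites with disjoint crowns, whose branches are tame. Replace these by other tame branches. Then*
$$X'-X=\sum_z\big[\Phi_z(g_z(E))-\Phi_z(g_z'(E))+o(w_{z^-})\big].$$
*The function $\Phi_z$ depends only on $z$ and the original tree, and $\Phi_z'\asymp w_{z^-}$ on $[0,t]$ with absolute constants. If $w_{z^-}=O(1)$, the crown has mass at most $C^{\sqrt R}\delta$, and $\theta(o)$ and the masses of the branches at $o$ change by $O(e^{-c\sqrt R})$.*

*Proof.* Since $t+1/t>\sqrt t+1/\sqrt t$, Eq. (8) shows inductively that $0<g_v\le\sqrt t$ along the stem, at all energies up to $E^+$. Also
$$g_v'-g_v=g_vg_v'(g_u'-g_u),$$
where $u$ is the child of $v$ toward $z$. So the differences decay geometrically, and $\prod g_v'/g_v$ lies between absolute constants.

Let the crown hang from $z^*$. Let $\Phi_z(g)$ be $w_{z^*}$ times the value of (8) at the top of the stem when $g_z=g$. Then $\Phi_z'\asymp w_{z^*}\prod g_v^2=w_{z^-}$.

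By Schur complementation, $E'=\delta X'$ is the ground energy of the original $B$ with a potential $V_z$ added at $z^*$. Here $V_z$ is the old minus the new value of $g(E')$ at the top of the stem. We have $|V_z|\le e^{-c\sqrt R}$, and the spectral gap is at least $\eta$. Hence
$$E'-E=\sum_z\psi_{z^*}^2V_z+O\Big(\eta^{-1}\sum_z\psi_{z^*}^2V_z^2\Big),$$
and the ground state moves by $O(e^{-c\sqrt R})$.

Every $g$ involved has its poles above $E^+$, so $0\le\partial_E\ln g\le1/\eta$. We may therefore evaluate $V_z$ at $E$, which gives the formula. The same bound shows that the old and new crowns carry at most $1/\eta$ times the squared amplitude at $z^*$. Finally, $\psi_{z^*}\le C^{\sqrt R}\psi_{z^-}$. ∎

Let $\omega_z$ be the decrease of $X$ when an empty branch at $z$ is replaced by one plain node. It does not depend on the actual branch, and under the hypotheses of Lemma 8 it satisfies $\omega_z\asymp w_{z^-}$.

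Generate $\mathbb T$ from independent degrees attached to all potential nodes. Let $\mathbb T^z$ be obtained by resampling the branch at $z$; in the proof of Theorem 2(b) we resample only the degree of $z$. Let $I_z$ indicate that $z\in B$ is a site and that its old and new branches are tame.

Let $\Psi_z(\mathbb T,\mathbb T')$ be bounded and vanish unless $X(\mathbb T)\le x$ and $\omega_z=O(1)$. Suppose that only $O(\ell)$ sites contribute when $\mathbb T$ is regular. Then
$$N'\mathbb E\Big[\frac{\theta(o)}\ell\sum_zI_z\big(\Psi_z(\mathbb T,\mathbb T^z)-\Psi_z(\mathbb T^z,\mathbb T)\big)\Big]=o(1)F(x+\ell^{-2})+O(N^{-1/5}).\tag{13}$$
Indeed, $(\mathbb T,\mathbb T^z)$ is exchangeable, so only the change of $\theta(o)$ contributes. Lemma 8 and (12) bound its effect. Pairs in which either tree is irregular contribute $O(N^{-1/5})$, and we ignore them below.

**Lemma 9.** *For $0\le a\le R^2$,*
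$$F(x_N-a)\le Ce^{-ca},\qquad ce^{ca}\le F(x_N+a)\le Ce^{Ca}.\tag{14}$$
*Every sequence $N\to\infty$ has a subsequence along which $F(x_N+x)\to\int e^{\beta x}\nu(d\beta)$, for a probability measure $\nu$ on $[c,C]$.*

*Proof.* In a central tree, sites with $w_{z^-}\ge c$ have depth at most $d/2+1$, by (11). With probability $1-o(1)$, a fresh branch and all its sub-branches are tame. With probability bounded below, its first $i$ levels are plain, so that $g\ge ti/(i+1)$. With probability bounded below it has, in addition, a nonplain node on the next level, so that $g\le t-c_i$.

First let $\Psi_z$ indicate that $\omega_z\in[c,C]$, $X\le x$, and $X'\le x-c$. Lemma 5(d) bounds the first term of (13) from below, and Lemma 5(b) bounds the second from above. Thus
$$F(x)\le CF(x-c)+o(1)F(x+\ell^{-2})+CN^{-1/5}.$$
Iterating $\ell$ times removes the middle term:
$$F(x)\le CF(x-c)+CN^{-1/5}.$$

Next let $\Psi_z$ indicate that $\omega_z\in[cJ,CJ']$, $X\le x$, and $z$ changes from plain to nonplain. Lemma 5(c) supplies $c\ell(\ln J)/J$ sites for this move. By Lemma 5(a), at most $C\ell/J$ sites allow its reverse. Taking $J$ large gives
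$$F(x+C)\ge2F(x)-CN^{-1/5}.$$
These two inequalities prove (14).

Now fix a Lipschitz $\chi\ge0$, compactly supported in $(0,\infty)$, that equals 1 at $\omega_z$ for the sites of Lemma 5(d). Define the jump measure
$$\Gamma_{\mathbb T}=\frac1\ell\sum_z\chi(\omega_z)\,\mathbb P\big(I_z=1,\ X(\mathbb T^z)-X(\mathbb T)\in\cdot\mid\mathbb T\big).$$
For regular central trees it has bounded support and mass in $[c,C]$.

It is also uniformly nonlattice. Fix $a>0$. By the first paragraph, two independent resamplings at a site of Lemma 5(d) have jumps differing by between $c_a$ and $a/2$, with probability bounded below. So $\int\operatorname{dist}(y,a\mathbb Z)\,\Gamma_{\mathbb T}(dy)\ge c_a'>0$.

A jump at a contributing site $z$ changes $\Gamma$ by $o(1)$ in the weak topology. For sites whose crown is disjoint from that of $z$, this is the additivity in Lemma 8. At most $dC^{\sqrt R}$ sites have a crown containing that of $z$. By the mass bound in Lemma 8, at most $C^{\sqrt R}$ contributing sites lie inside the crown of $z$, before or after the jump. Both numbers are $o(\ell)$.

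Consider the law of $(\Gamma,X-x_N)$ under $N'\mathbb E[\theta(o)\,\cdot\,]$. By (14) it has a subsequential vague limit $\mathcal M$, with no loss of mass at $x=-\infty$. Apply (13) with
$$\Psi_z=\chi(\omega_z)\,A(\Gamma_{\mathbb T})\,f(X(\mathbb T')-x_N),$$
where $A$ is bounded and continuous, and $f$ is continuous with compact support. After disintegrating $\mathcal M$ over $\Gamma$, we obtain $\mathcal M_\Gamma*\Gamma=\Gamma(\mathbb R)\mathcal M_\Gamma$ for almost every $\Gamma$.

We now use Deny's theorem [15]: if a positive Radon measure on $\mathbb R$ is invariant under convolution with a compactly supported probability measure whose support generates a dense subgroup, then it is a positive mixture of measures $e^{\beta x}dx$. So the limit of $F(x_N+x)$ is a mixture of exponentials. By (14) the exponents lie in $[c,C]$. The limit is continuous, so it equals 1 at $x=0$. ∎

*Proof of Theorem 1.* By Lemma 9 we can choose $\nu_N$ such that
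$$F(x_N+x)-\int e^{\beta x}\nu_N(d\beta)\to0$$
locally uniformly in $x$.

For $x_1,\dots,x_j\le x_N+R^2$, let $Z_j$ be the sum of $\prod_i\theta(v_i)1_{X(v_i)\le x_i}$ over tuples in $G'$ whose $d$-balls are disjoint trees. By (2), $\mathbb EZ_j=(1+O(N^{-c}))\prod F(x_i)$. Each ball meets only $N^{o(1)}$ others, so $\mathbb EZ_j^2\le N^{o(1)}$. The complement of $\mathcal G$ therefore contributes $O(N^{-c})$ to $\mathbb EZ_j$.

On $\mathcal G$, $Z_j$ counts ordered tuples of distinct wells with energies below $\delta x_i$, up to a factor $1+O(d\tau)$ and shifts of the $x_i$ by $\ell^{-2}$. The factorial moments thus converge to those of the stated Poisson process. Lemma 7 gives (b).

On $\mathcal G$ we also have $Z_1^2\le Z_2+2Z_1$ when the thresholds are equal. The Markov and Chebyshev inequalities and (14) then give, for every $A$ and $0\le a\le R^2$,
$$\mathbb P(|\xi_1-E_N|>a\delta)\le Ce^{-ca}+O(\ell^{-A}).$$
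Moreover $\xi_1=O(N)$ always, and $\xi_1=O(1)$ except with exponentially small probability. So all moments of $(\xi_1-E_N)/\delta$ converge in (b). The possible limits form a compact family of nondegenerate laws, which proves (a).

The two normalized problems have the same well energies, so Lemma 7 gives the first part of (c). By (b), $\xi_2-\xi_1\ge\sqrt\tau$ with probability tending to one. The eigenvector is then close to the test function of Lemma 7, and Lemma 5(a) completes (c). ∎

*Proof of Theorem 2(a).* A limit in Theorem 1(b) is Gumbel exactly when $\nu$ is a point mass. Consider the sizes with a given $R$. They share the function
$$D(x)=\ln F(x+1)-2\ln F(x)+\ln F(x-1).$$
By Lemma 9, $x_N$ decreases by an amount in $[c,C]$ when $\ln N$ increases by 1. The values $x_N$ fill an interval $I$ of length $\asymp\ell$, with gaps $o(1)$.

Mixtures of exponentials are log-convex, so $D\ge-o(1)$ on $I$. The integral $\int_ID$ telescopes to $O(1)$. Hence $\int_I|D|=o(\ell)$.

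If $\operatorname{Var}\nu_N\ge\epsilon$, then $D\ge c\epsilon$ on $[x_N-1,x_N+1]$. The values of $\ln N$ for such sizes are therefore covered by $o(\ell)$ unit intervals. Sum over $R$ and let $\epsilon\to0$ slowly. ∎

We now construct exceptional sizes. Two kinds of well will compete: a single ball whose boundary nodes are almost all plain, and a pair of balls with mixed boundary degrees.

*Proof of Theorem 2(b).* Let $q$ be a large constant and $p_0=q^{-100}$. Choose $P$ so that a link leads to each of the degrees $k_0$ and $k_0+1$ with probability $p_0$. Put the rest of $P$ on $k\ge q^{10}$, in proportion to $k^{-\gamma}$. Nodes of the first two kinds are *light*. In this proof $m_v=1$, and **$c,C$ are independent of $q$**.

For large $R$, consider the sizes $N_1\le N\le N_2$, where up to rounding
$$\ln N_1=150\,\ell\ln q,\qquad \ln N_2=-2\ell\ln(2p_0)+\ell/50.$$
They share the same $R$. We ignore events of probability at most $e^{-c\ell}/N_2$. Given its roots, a light forest of $j$ nodes occurs with probability at most $O(q^{-98j})$. So we may assume that $B$ is lean, and that its light clusters with at least $\sqrt\ell$ nodes have at most $2.1\ell$ nodes in total.

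Let $\Sigma(v)$ be the $\ell$ descendants of $v$ reached in $R$ steps, always using one of the first $q$ children. These sets are disjoint for distinct $v$. For a subtree $D\subset B$, let $a(v)$ be the fraction of $\Sigma(v)$ not joined to $v$ by a light path in $D$. Let $a'(v)$ be the fraction that is so joined and has degree $k_0+1$. For $D=B$, call $v$ *full* if $a(v)\le q^{-1/30}$, and *frozen* if $a(v)+a'(v)\le q^{-1/30}$.

*Step 1: the shape of a low well.* Let $\lambda(D)=\lambda_*+\Delta(R+1+\alpha)$ with $\alpha\ge0.95$. By Lemma 2, $\alpha$ is bounded. Root $D$ at a maximum $v_0$ of its ground state. With $\pi/\phi=R+1+\alpha$, write $y_v=\sqrt q\,g_v=Y(h_v)$. Equation (8) becomes
$$1/y_v=2\cos\phi+t(k_v-k_0)-\frac1q\sum_{\text{children}}y_z.$$

By (4), $b^h$ is convex in $y=Y(h)$ for $h\le R+0.7$ and $b\in\{e^8,q\}$. Call a branch *ordinary* if its light clusters have fewer than $q^{R-1/3}$ nodes. Let $n_v$ be the size of the light cluster descending from $v$. Induction from the leaves of an ordinary branch gives $y_v\le5$ and $h_v\le R+0.7$, together with
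$$h_v\le q^{-8}\ \ (v\text{ not light}),\qquad b^{h_v}\le\frac bq\sum_{\text{first }q\text{ children}}b^{h_z},\quad q^{h_v}\le2qn_v\ \ (v\text{ light}).$$
A missing child has $h=0$. The extra child of a node of degree $k_0+1$ uses at most half of the term $t$.

Take $b=e^8$. The other half of that term gives, for light $z$ in an ordinary branch,
$$b^{h_z-1}\le1+Cn_z/q-ct\,1_{k_z=k_0+1}.$$
Let $v$ be light. Among its first $q$ original children, keep those that are still children and have ordinary branches. This omits at most $3q^{1/3}$ neighbors. Suppose that the kept children satisfy $q^{-1}\sum y_z\ge2-\zeta$.

Iterate the inequality for $b^h$ down to $\Sigma(v)$. A position that is not joined to $v$ contributes at most $1/2$ in place of $b^{h_z-1}$, and $\sum n_z\le2.1\ell$ over the others. Convexity also gives
$$y\le Y(R)+Y'(R)(b^{h-R}-1)/8,$$
where $Y(R)=1+1/\alpha+o(1)$ and $Y'(R)=\alpha^{-2}+o(1)$. Combining these,
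$$1-\frac1\alpha+\frac c{\alpha^2}\big(a(v)+t\,a'(v)\big)\le\zeta+\frac Cq.\tag{15}$$

All children of $v_0$ have $y\le\sqrt q$. The eigenvalue equation therefore forces $v_0$ to be light, and (15) holds there with $\zeta=4q^{-1/6}$.

Now let $D=B$ and $\alpha\ge1$, so that $v_0$ is full. If $y\le q^{1/10}$ at all other nodes, we may take $\zeta=4q^{-17/30}$. Then $v_0$ is frozen and $\alpha<1+t/4$. Otherwise a deepest node with $y>q^{1/10}$ is light and satisfies (15) with $\zeta=2q^{-1/10}$. It is a second full node.

*Step 2: coexistence.* Two full nodes occur with probability at most $(2p_0)^{2\ell}e^{\ell/100}$. By Hoeffding's inequality, requiring $a'\le1/4$ for one of them costs a further factor $e^{-\ell/10}$, which makes the event negligible. So trees with $\alpha\ge1$ fall into two classes:

- Class 1 has a frozen node, and $\alpha<1+t/4$.
- Class 2 has exactly two full nodes, both with $a'>1/4$.

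Let $F_1,F_2$ be their contributions to $F$.

A plain ball of radius $R$ has $\alpha=(q+1)/(q-1)+o(1)$ and probability at least $q^{-101\ell}$. By (12), $X\le x_N$ therefore implies $\alpha\ge1$ throughout our range of sizes. At $N_1$, class 2 is negligible.

Next take two adjacent roots carrying $q$-ary trees of depth $R$. Let their interiors be plain and their leaves light, with at most half of the leaves of each having degree $k_0+1$. This has probability at least $(2p_0)^{2\ell}e^{-\ell/100}$. Radial test functions see a potential at most $1/2$ on the leaves, which gives $h\ge R+1-t/2+O(t^2)$ at the roots. At $\alpha=1+t/3$, either the form already fails to be positive on one half, or both roots have $g>1$. So this tree has $\alpha\ge1+t/3$, and by (12) class 1 is absent at $N_2$.

Since $F(x_N)\to1$ and $F_1$ and $F-F_1$ are monotone, $F_1(x_N)$ changes by $o(1)$ between consecutive sizes. For each $R$ we can therefore choose $N$ with
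$$F_1(x_N)\to\tfrac12,\qquad F_2(x_N)\to\tfrac12.$$

*Step 3: the two classes have different exponents.* We resample single degrees in (13). All but $o(\ell)$ joined nodes $z\in\Sigma(v)$ are sites whose crowns contain no high node. For these, a change between $k_0$ and $k_0+1$ has probability $p_0$ and preserves tameness with probability $1-o(1)$. By Lemma 8 it moves $X$ by an amount $\asymp w_{z^-}g_z^2=w_z$, with absolute constants.

In class 1, at least $0.8\ell$ joined plain nodes $z$ in the frozen set $\Sigma(v)$ have $n_z\le20$. Lower the potential at each by $\sqrt q/10$, and repeat the induction of Step 1 with $\pi/\phi=R+5$. These nodes have $h\le2$, and every node has $h\le R+3$, so the modified form is positive at that energy. Testing it on $\psi$ gives $\sum w_z\le C\ell$. Hence at least $\ell/2$ of these nodes have $w_z\le C$.

Raising the degree of such a node increases $X$ by at most $C$. At most $3q^{-1/30}\ell$ nodes allow the reverse move. So (13) gives
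$$F(x_N+C)\ge cq^{1/30}.\tag{16}$$

In class 2, consider the joined nodes of degree $k_0+1$ in the two sets $\Sigma(v)$. At least $\ell/100$ of them have $w_z\ge c_1$, for a small absolute $c_1$. Otherwise delete those with $w_z<c_1$. This raises the energy by at most $Cc_1\sqrt q\,R^{-3}$, leaving a component $D$ with $\alpha\ge1-Cc_1$. By (15), some node of $D$ has $a\le1/10$. The deletion rules this out for the two full nodes, and the bound $2.1\ell$ rules it out for all others.

By Lemma 5(a), at least half of these $\ell/100$ nodes also have bounded $w_z$. Lowering the degree of one of them decreases $X$ by at least $c$. At most $2.1\ell$ nodes allow the reverse move. So (13) gives
$$F(x_N-c)\ge c.\tag{17}$$

If a limit $\nu$ along the chosen sizes were a point mass at $\beta$, then (17) would give $\beta\le C$, while (16) would give $\beta\ge c\ln q-C$. This is impossible for large $q$. ∎

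These results carry over directly to dynamics. Under (H), the consensus time $1/\lambda_2$ converges in probability to $1/\lambda_*$. For oscillators with normalized coupling, the eigenratio satisfies $\mu_N/\mu_2=2/\mu_2-1+O(e^{-R^2/3})$ with probability tending to one, and it converges in probability to $(k_0+2\sqrt q)/(k_0-2\sqrt q)$. Both quantities fluctuate on the scale $\delta$, with the reflected and rescaled laws of Theorem 1(b).

The averageability of $\lambda_2$, $\mu_2$, and $\mu_N$ proposed in Ref. [2] thus holds for all $\gamma>2$ and $k_0\ge3$, and the lower bounds for the two gaps suggested there are their true limits. The variance, however, decays only as $(\ln N)^{-2}(\ln\ln N)^{-6}$. The eigenvalue is set by one small region, and the resampling argument ties its distribution to the order $\ln N$ nodes on the boundary of that region.

We have not computed the measures $\nu_N$. The example in Theorem 2(b) uses a large $k_0$ and prescribed frequencies of low degrees. Whether exceptional sizes occur for the pure power law $P(k)\propto k^{-\gamma}$, $k\ge k_0$, remains open.

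---

[1] M. Barahona and L. M. Pecora, Phys. Rev. Lett. **89**, 054101 (2002); A. E. Motter, C. Zhou, and J. Kurths, Phys. Rev. E **71**, 016116 (2005).

[2] D.-H. Kim and A. E. Motter, Phys. Rev. Lett. **98**, 248701 (2007).

[3] N. Carlson, D.-H. Kim, and A. E. Motter, arXiv:1111.6118.

[4] A. N. Samukhin, S. N. Dorogovtsev, and J. F. F. Mendes, Phys. Rev. E **77**, 036115 (2008).

[5] V. Bapst and G. Semerjian, J. Stat. Phys. **145**, 51 (2011); F. Hoecker-Escuti and C. Schumacher, *The Anderson model on the Bethe lattice: Lifshitz tails*, preprint (2014).

[6] A. Dogon and G. Maor, arXiv:2611.09732.

[7] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[8] C. Bordenave, *A new proof of Friedman's second eigenvalue theorem and its extension to random lifts*, arXiv:1502.04482 (version of March 2019).

[9] J. Huang, T. McKenzie, and H.-T. Yau, arXiv:2412.20263.

[10] A.-S. Sznitman, *Brownian Motion, Obstacles and Random Media* (Springer, 1998).

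[11] C. Bordenave, Y. Qiu, and Y. Zhang, Ann. Inst. H. Poincaré Probab. Statist. **56**, 2971 (2020).

[12] R. Arratia and T. M. Liggett, Ann. Appl. Probab. **15**, 652 (2005).

[13] D. Aldous and R. Lyons, Electron. J. Probab. **12**, 1454 (2007).

[14] B. Bollobás, European J. Combin. **1**, 311 (1980).

[15] J. Deny, *Sur l'équation de convolution $\mu=\mu*\sigma$*, Séminaire Brelot–Choquet–Deny **4**, exposé 5 (1959–60).
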